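# Free-Lunch Covariate Shifts for Transfer Minimum-Norm Interpolation: Rigidity and Its Breakdown

Claude

*Autonomous unpublished manuscript*

## Abstract

The Transfer MNI of Kim, Kim and Park pre-trains a minimum-norm interpolator (MNI) on source data and moves it to the nearest interpolator of the target data. They observed that multiplying the source covariance by a constant $\alpha>1$ is a *free lunch*: it lowers the risk whatever the coefficients are. We ask which other covariate shifts have this property, for Gaussian designs and arbitrary source covariances. The answer is governed by a matrix $P$ that weighs the pre-training errors surviving fine-tuning. If a shift must do no harm at all shift-to-signal ratios below $1$, uniform upscaling is the only free lunch. Without model shift, it remains the only one in large samples when overfitting is not catastrophic and $P$ has condition number below $2$. Both constants are best possible. More anisotropic targets have new free lunches, and we determine, up to constants, which individual eigenvalues can be upscaled. For benign spiked covariances we locate the transition exactly. The main tool is a deterministic equivalent whose error is proportional to the size of the shift.

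## 1 Introduction

Covariate shift is usually treated as an obstacle to transfer learning. Kim, Kim and Park [1] exhibited an exception. If the source covariance is $\alpha>1$ times the target covariance, their Transfer MNI (TM) keeps its bias, while its variance inflation is divided by $\alpha$. Such a source is preferable to a matched one even when nothing is known about the coefficients.

Uniform upscaling, however, amounts to lowering the source noise. It says nothing about the *shape* that a source covariance should have. This leads to our question:

> *Is uniform upscaling the only covariate shift that is guaranteed not to hurt the Transfer MNI?*

**Related work.** The closest result is Corollary 2 of [1]. It treats uniform upscaling exactly, and shows that misaligned trailing eigenvectors preserve an upper bound on the bias up to a constant. It gives no converse. Mallinar et al. [2] classify spectral shifts of the test distribution as beneficial or malignant for the MNI. Mismatched training distributions can outperform matched ones [3] and can be optimized for a given target function [4], while covariance matching is optimal in certain pooled problems [5]. Karakida and Akaho [6] derive replica formulas for two-step interpolation, and Shabanzadeh et al. [7] obtain rates for its ridge analogue. To our knowledge, the shifts that dominate the matched source for *all* coefficients have not been studied.

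Deterministic equivalents for random projections and ridgeless regression are well developed [8–11], and formula (2) below comes from this literature. Their error terms do not shrink when two covariances are close. They therefore cannot exclude a free lunch near the target covariance.

**Summary of contributions.**

- We bound, in every dimension, the model shift that a non-scalar free lunch can tolerate. The universal threshold on the shift-to-signal ratio is exactly $1$ (Theorem 1).
- We prove a deterministic equivalent for *differences* of biases (Theorem 2). It yields rigidity without model shift when $\operatorname{cond}(P)<2$ (Theorem 3).
- We characterize, up to constants, the eigenvalues that can be upscaled for free (Theorem 4).
- For the benign spiked model we find a sharp transition, which shows that $2$ is optimal. We also find free lunches that need no additional covariate variance (Corollary 1).

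**Notation.** The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\|v\|_P^2=v^\top Pv$. The Loewner order is $\preceq$, and $\dagger$ denotes the pseudoinverse. Constants $C$ may change from line to line. We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\sim b$ for $a/b\to1$.

## 2 Preliminaries

**Task setup.** The target and source data are
$$y_0=X_0\beta+\epsilon_0,\qquad y=X\theta+\epsilon,\qquad \theta=\beta+\delta .$$
The design $X_0$ has $n_0$ independent $N(0,\Sigma)$ rows, and $X$ has $n\ge1$ independent $N(0,S)$ rows. Both covariances are positive definite, and $p>\max(n,n_0)+1$. The noises have i.i.d. centered entries with variances $\sigma_0^2$ and $\sigma^2$. All four objects are independent.

Put $H=X^\dagger X$, $Q=I-H$, $Q_0=I-X_0^\dagger X_0$ and $\Theta=(X^\top X)^\dagger$. The TM estimate is $\hat\beta=X_0^\dagger y_0+Q_0X^\dagger y$. Define
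$$P=\mathbb E[Q_0\Sigma Q_0],\qquad \bar Q_S=\mathbb EQ,\qquad B_S=\mathbb E[QPQ],\qquad \mathcal V_S=\mathbb E\operatorname{Tr}(P\Theta).$$
The matrix $P$ is positive definite and, by sign symmetry, diagonal in any eigenbasis of $\Sigma$. The case $n_0=0$ gives $P=\Sigma$ and covers the MNI without fine-tuning.

Since $\hat\beta-\beta=X_0^\dagger\epsilon_0+Q_0(\delta-Q\theta+X^\dagger\epsilon)$, the expected excess risk $\mathcal R_S=\mathbb E\|\hat\beta-\beta\|_\Sigma^2$ is
$$\mathcal R_S=\underbrace{\theta^\top B_S\theta-2\delta^\top P\bar Q_S\theta+\|\delta\|_P^2}_{\text{bias}}+\underbrace{\sigma^2\mathcal V_S}_{\text{variance inflation}}+\sigma_0^2\,\mathbb E\|\Sigma^{1/2}X_0^\dagger\|_F^2. \tag{1}$$
This is the design average of Lemma 1 in [1].

**Distribution shift.** As in [1], the shift-to-signal ratio is $\mathrm{SSR}=\|\delta\|^2/\|\beta\|^2$.

**Definition 1.** For $\tau\ge0$, the covariance $S$ is a *$\tau$-free lunch* if $\mathcal R_S\le\mathcal R_\Sigma$ for all $\sigma>0$ and all $(\beta,\delta)$ with $\mathrm{SSR}\le\tau$. It is *non-scalar* if it is not a multiple of $\Sigma$.

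Thus $S$ must raise neither the bias nor the variance inflation. For $\tau=0$, the bias condition is $B_S\preceq B_\Sigma$. Replacing $S$ by $\alpha S$ preserves the bias and divides $\mathcal V_S$ by $\alpha$, so $\alpha\Sigma$ is a free lunch exactly when $\alpha\ge1$.

**Effective ranks.** Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, and let $R_k(\Sigma)=(\sum_{j>k}\lambda_j)^2/\sum_{j>k}\lambda_j^2$ [12]. Let $\kappa_S$ solve $\operatorname{Tr}S(S+\kappa_SI)^{-1}=n$, and put $q_S=\kappa_S(S+\kappa_SI)^{-1}$. This matrix determines $S$ up to scale. It ranges over the convex set $\{0\prec q\prec I:\operatorname{Tr}q=p-n\}$. Define
$$w=q-q^2,\qquad W(q)=\operatorname{Tr}w,\qquad m=\frac{\operatorname{Tr}(Pw)}{W(q)},\qquad F(q)=qPq+mw. \tag{2}$$

**Assumption 1.** $W(q_\Sigma)\ge n/L$ for a constant $L\ge1$.

The usual approximation to the variance of the MNI is $\sigma^2(n/W-1)$, so the assumption excludes catastrophic overfitting. It holds for benign covariances, and for power-law spectra with $p\ge2n$ (Appendix A.2).

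## 3 Rigidity of Free-Lunch Covariate Shift

### 3.1 Rigidity under Model Shift

Our first result does not need Assumption 1.

**Theorem 1.** *Let $\omega=\sqrt{R_0(P^{-1})/p}\in(0,1]$. If a non-scalar $\tau$-free lunch exists, then $\omega<1$ and*
$$\tau\le\frac{1-\omega}{1+\omega}<1 .$$
*Conversely, for every $\tau<1$, some $(p,n_0,n,\Sigma)$ admits a non-scalar $\tau$-free lunch.*

In the isotropic analysis of [1], positive transfer requires $\mathrm{SSR}<1$. Over this range, uniform upscaling is the only free lunch, for every target. In particular, any misalignment of trailing eigenvectors that changes the covariance raises the exact risk somewhere in this range.

### 3.2 Rigidity without Model Shift

At $\tau=0$, Theorem 1 decides only the case where $P$ is scalar. To go further, we must compare $B_S$ with $B_\Sigma$ when $S$ is arbitrarily close to $\Sigma$, and also when $S$ is arbitrarily ill-conditioned.

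**Theorem 2.** *For every $L\ge1$ and $\eta>0$ there is $N$ with the following property. Under Assumption 1 with $n\ge N$, every $S\succ0$ satisfies*
$$\big\|(B_S-B_\Sigma)-\big(F(q_S)-F(q_\Sigma)\big)\big\|_1\le\eta\,\|P\|\,\|q_S-q_\Sigma\|_1 .$$

The bound is independent of $p$ and requires no common eigenbasis. Because its error vanishes with the shift, it has an exact consequence.

**Theorem 3.** *For every $L\ge1$ and $\eta>0$ there is $N$ with the following property. Suppose that Assumption 1 holds, $n\ge N$, and $\operatorname{cond}(P)\le2-\eta$. Then $B_S\preceq B_\Sigma$ forces $S$ to be a multiple of $\Sigma$. Hence the $0$-free lunches are exactly $\alpha\Sigma$, $\alpha\ge1$.*

## 4 Selective Free-Lunch Covariate Shift

### 4.1 General Spectra

Work in an eigenbasis of $\Sigma$, with $P=\operatorname{diag}(P_j)$ and $\kappa=\kappa_\Sigma$. Define
$$\vartheta=\max_j\frac{\kappa P_j}{\lambda_j+\kappa}.$$

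**Theorem 4.** *There is $C=C(L)$ such that the following holds under Assumption 1 with $n\ge C$.*

**(A)** *Suppose $P_i\ge C\vartheta$ for all $i$ in a set $\mathcal I$. Multiplying each $\lambda_i$, $i\in\mathcal I$, by any $a_i\ge1$ gives a $0$-free lunch. The bias at $(\beta,\delta)=(e_i,0)$ is multiplied by at most $2/a_i$.*

**(B)** *Suppose $P_i\le\vartheta/C$. Multiplying $\lambda_i$ alone by any $a>1$ raises the bias for some $\beta$ with $\delta=0$.*

*If Assumption 1 also holds at sample size $n_0\ge C$, and $\kappa_0$ is the corresponding value of $\kappa$, then $P_j\asymp\lambda_j\kappa_0^2/(\lambda_j+\kappa_0)^2$.*

**Remark 1 (A band of free directions).** Suppose the assumption holds at both sample sizes, $n\ge n_0$, and some eigenvalue is comparable to $\kappa$. Then $\vartheta\asymp\kappa$. Up to constants, the eigenvalues that can be upscaled are those with
$$\kappa\lesssim\lambda_i\lesssim\kappa_0^2/\kappa .$$
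Since $n\kappa=\sum_j\lambda_j\kappa/(\lambda_j+\kappa)$ increases with $\kappa$, we have $\kappa_0/\kappa\ge n/n_0$. So the band contains $\kappa_0$ once $n/n_0$ is a large constant. Directions above the band are not free, because fine-tuning already learns them well.

### 4.2 Benign Spiked Covariates

Consider the benign spiked example of [1], with two eigenvalue levels:
$$\Sigma=\operatorname{diag}(I_k,\varepsilon I_{p-k}),\qquad k\ge1,\qquad k+p\varepsilon\ll\min(n,n_0),\qquad \max(n,n_0)\ll p .$$

**Corollary 1.** *Suppose $p^2\varepsilon/n_0^2\to\chi\in(0,\infty]$. Then the ratio of the spike and tail entries of $P$ tends to $\chi$, and eventually the following holds.*

**(A)** *If $\chi<2$, there is no non-scalar $0$-free lunch.*

**(B)** *If $\chi>2$, then $\operatorname{diag}(aI_k,\varepsilon I_{p-k})$ is a $0$-free lunch for every $a\ge2$. For finite $\chi$, it is a $(ck/p)$-free lunch for each fixed $0<c<(\chi-2)/\chi^2$.*

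**(C)** *If $k\ll p\varepsilon$ and $kp^3\varepsilon^2\gg n^2n_0^2$, there is a $0$-free lunch with $\operatorname{Tr}S=\operatorname{Tr}\Sigma$. Its variance inflation, and its bias along every spike, are vanishing fractions of those of the matched source.*

Part (B) shows that the constant $2$ in Theorem 3 is optimal. At $\chi=3$, it also attains the bound of Theorem 1 asymptotically, since both tolerances are $\sim k/(9p)$. Part (C) applies, for example, when $k=1$, $n_0=n$, $p=n^4$ and $p\varepsilon=\sqrt n$.

## 5 Conclusion and Future Work

Uniform upscaling is the only free lunch under substantial model shift, or when fine-tuning leaves errors of similar weight in all directions. Outside these regimes, a source of a different shape can dominate the matched source, even at equal total variance.

**Intermediate spectra.** Theorems 3 and 4 do not decide whether a non-scalar $0$-free lunch exists for every spectrum. The boundary case $\chi=2$ is also open.

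**Non-Gaussian designs.** The proof of Theorem 2 uses a Gaussian duality between row spaces and null spaces. Sub-Gaussian designs would need a substitute.

## References

[1] Y. Kim, I. Kim, S. Park. Transfer learning for benign overfitting in high-dimensional linear regression. NeurIPS, 2025. arXiv:2510.15337.

[2] N. Mallinar, A. Zane, S. Frei, B. Yu. Minimum-norm interpolation under covariate shift. ICML, 2024.

[3] C. González, Y. Abu-Mostafa. Mismatched training and test distributions can outperform matched ones. *Neural Computation*, 2015.

[4] A. Canatar, B. Bordelon, C. Pehlevan. Out-of-distribution generalization in kernel regression. NeurIPS, 2021.

[5] P. Rezaei, F. Kovačević, F. Locatello, M. Mondelli. High-dimensional analysis of synthetic data selection. Preprint, 2025.

[6] R. Karakida, S. Akaho. Learning curves for continual learning in neural networks: Self-knowledge transfer and forgetting. ICLR, 2022.

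[7] Y. Shabanzadeh, D. Wu, M. Mondelli. Minimax-optimal scaling laws in ridge regression via transfer learning. arXiv:2610.23337, 2026.

[8] M. Dereziński, F. Liang, Z. Liao, M. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. NeurIPS, 2020.

[9] T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 2022.

[10] C. Cheng, A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 2024.

[11] P. Patil, J.-H. Du, R. Tibshirani. Optimal ridge regularization for out-of-distribution prediction. ICML, 2024.

[12] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[13] Y. Chikuse. *Statistics on Special Manifolds*. Springer, 2003.

[14] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

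[15] C. Auderset, C. Mazza, E. Ruh. Grassmannian estimation. Preprint, 2008.

[16] I. Pólik, T. Terlaky. A survey of the S-lemma. *SIAM Review*, 2007.

## Appendix A. Preliminary Lemmas

### A.1 Matrix Properties

For a vector $v$, write $v_Q=Qv$ and $v_H=Hv$.

**Lemma 1 (Perturbed projections).** *Let $X$ have full row rank.*

(i) *For symmetric $A$, along $Xe^{tA}$ we have $\dot Q=-(QAH+HAQ)$.*

(ii) *Let $\|v\|=1$, $b=X^\dagger g$ and $U=v_Qb^\top+bv_Q^\top$. The projection onto $\ker(X+tgv^\top)$ is*
$$Q-tU+t^2\big(\|v_Q\|^2bb^\top-\|b\|^2v_Qv_Q^\top+(v^\top b)U\big)+O(|t|^3\|b\|^3).$$

*Proof.* For (i), differentiate $X^\top(XX^\top)^{-1}X$. For (ii), the bound is trivial unless $|t|\|b\|\le1/2$. In that case, put $t'=t/(1+tv^\top b)$. The new kernel is the orthogonal sum of $\ker X\cap v_Q^\perp$ and the span of $v_Q-t'\|v_Q\|^2b$. Its projection is
$$Q+\frac{-t'U+t'^2(\|v_Q\|^2bb^\top-\|b\|^2v_Qv_Q^\top)}{1+t'^2\|v_Q\|^2\|b\|^2}.$$
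Now expand in $t$. ∎

The next lemma is a standard Wishart computation; see [13] for background.

**Lemma 2 (Duality).** *Let $n\ge2$, and let $Y$ have $p-n$ independent $N(0,S^{-1})$ rows. Its row space has the law of $\ker X$. Writing $Q$ for the projection onto this row space,*
$$\mathbb E[(Y^\top Y)^\dagger\mid Q]=\Psi:=QSQ/(n-1).$$

*Proof.* Both subspaces are images of a uniformly random subspace under $S^{-1/2}$. Write $Y=TO^\top$, where $O$ is an orthonormal basis of the row space. Given this space, $T$ has density proportional to $|\det T|^n\exp(-\frac12\operatorname{Tr}(TO^\top SOT^\top))$. Thus $T^\top T$ is a $(p-n)$-dimensional Wishart matrix with $p$ degrees of freedom and scale $(O^\top SO)^{-1}$. Its inverse has mean $O^\top SO/(n-1)$. ∎

### A.2 Concentration Inequalities

We first check the examples for Assumption 1. If $R_k(\Sigma)\ge2n$, Cauchy–Schwarz gives $(\sum_{j>k}\lambda_j)^2\le n\sum_{j>k}\lambda_j(\lambda_j+\kappa)$, so $\kappa\ge\sum_{j>k}\lambda_j/(2n)$. Hence $n-W\le k+4n^2/R_k$, which is $o(n)$ for benign spectra. For power laws with $p\ge2n$, note that $\lambda_{2n}\le\kappa$. Either $\lambda_{\lceil n/2\rceil}\le\kappa$, which gives $W\ge n/4$, or at least $n$ eigenvalues are comparable to $\kappa$.

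Write $\zeta=O_*(a)$ if, for each fixed $\ell$, $(\mathbb E|\zeta|^\ell)^{1/\ell}\le Ca$ whenever $n\ge C$, with $C=C(L,\ell)$. Such bounds multiply by Hölder's inequality. Only finitely many $\ell$ are used.

For $S=\operatorname{diag}(s_j)$, put
$$q_j=\frac1{1+s_j},\qquad h_j=1-q_j,\qquad w_j=q_jh_j.$$
The columns of $X$ are $x_j=\sqrt{s_j}z_j$, with $z_j$ standard Gaussian. Call $S$ *regular* if $\sum_j\min(2s_j,1)\ge n+n/L$ and some set $J$ satisfies
$$|J|\le n-\frac n{3L},\qquad \max_{j\notin J}s_j\le4L,\qquad \sum_{j\notin J}s_j\le5Ln .$$

If $\kappa_S=1$ and $W(q_S)\ge n/L$, then $S$ is regular with $J=\{j:s_j>4L\}$. Indeed, $\min(2s_j,1)\ge h_j+w_j$, and $s_j\le5Lh_j$ off $J$. Moreover, $\sum_Jq_j\le n/(4L)$ and $\sum_{J^c}h_j\ge W-\sum_Jq_j$, so $|J|\le n-n/(2L)$. For $n\ge6L$, regularity persists if we increase the entries in $J$ and any one further entry.

**Lemma 3.** *Let $S$ be regular. Delete at most one row and three columns of $X$, restrict $S$ accordingly, and put $K=(XX^\top)^{-1}$. There is $\zeta=O_*(1)$ such that:*

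(i) $\|K\|\le\zeta/n$;

(ii) *at least $n/(4L)$ eigenvalues of $K$ are at least $1/(n\zeta)$;*

(iii) *$\|QSQ\|\le\zeta$, $\operatorname{Tr}(QSQ)\le\zeta n$ and $\|S^{1/2}X^\dagger\|^2\le\zeta/n$.*

*Proof.* An $a\times b$ standard Gaussian matrix $Z$ with $b-a\ge4$ satisfies, for $t\ge1$,
$$\mathbb P\Big(\|Z^\dagger\|\ge\frac{e\sqrt b}{b-a+1}\,t\Big)\le t^{-(b-a+1)} \tag{3}$$
by [14, Proposition 10.4].

(i) We have $2XX^\top\succeq\sum_jt_jz_jz_j^\top$ for some $t_j\in[0,1]$ with sum $r=\lfloor n+n/L\rfloor-3$. Negative powers of the least eigenvalue are convex in $(t_j)$. This vector is a convex combination of $0$–$1$ vectors with $r$ ones, so (3) applies.

(ii) The bound $\mathbb E\|X_{J^c}\|\le\sqrt{5Ln}+\sqrt{4Ln}$ and Gaussian concentration give $\|X_{J^c}\|^2=O_*(n)$. The columns in $J$ add a matrix of rank at most $|J|$ to $X_{J^c}X_{J^c}^\top$.

(iii) For any $u$, we have $Z_JS_J^{1/2}u_J=Xu-X_{J^c}u_{J^c}$. By (3), $\|Z_J^\dagger\|^2=O_*(1/n)$. Hence $u^\top Su\le\zeta(\|u\|^2+\|Xu\|^2/n)$ for all $u$, which gives both norm bounds. Finally, $\operatorname{Tr}(QSQ)\le|J|\,\|QSQ\|+5Ln$. ∎

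## Appendix B. Proofs

Put $G=B_\Sigma-B_S$, $\Delta=\bar Q_\Sigma-\bar Q_S$ and $M=P\Delta$. Since $Q$ is a projection of rank $p-n$,
$$\operatorname{Tr}\Delta=0,\qquad \operatorname{Tr}G=\operatorname{Tr}M. \tag{4}$$

### B.1 Proof of Theorem 1

**A non-scalar shift has $\Delta\ne0$.** This is the convexity argument of Grassmannian estimation [15]. Write $S=e^A\Sigma e^A$ with $A$ symmetric. Let $Q_t,H_t$ be the projections for $Xe^{tA}$, where $X$ has covariance $\Sigma$. Lemma 1(i) gives
$$\operatorname{Tr}(A\Delta)=2\int_0^1\mathbb E\|Q_tAH_t\|_F^2\,dt .$$
This vanishes only if almost every $n$-dimensional subspace is $A$-invariant, which forces $A$ to be scalar.

**The tolerance bound.** If $\omega=1$, then $P$ is scalar and $G=M$ is nonzero and traceless. It is then not positive semidefinite, so $S$ is not a free lunch.

It now suffices to treat $0<\tau<1$. By (1), the bias condition says that
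$$\theta^\top G\theta-2\delta^\top M\theta\ge0\quad\text{whenever}\quad\tau\|\theta-\delta\|^2-\|\delta\|^2\ge0.$$
The S-lemma [16] concerns quadratic forms $f,g$ with $g$ somewhere positive. It states that $f\ge0$ on $\{g\ge0\}$ if and only if $f\ge\mu g$ everywhere for some $\mu\ge0$. Here $\mu>0$, because $M\ne0$. Minimizing over $\delta$ shows that the bias condition is equivalent to
$$(1-\tau)G+\tau(M+M^\top)\succeq\mu\tau I+M^\top M/\mu\quad\text{for some }\mu>0. \tag{5}$$
Taking traces and using (4) gives $(1+\tau)\operatorname{Tr}M\ge2\sqrt{\tau p}\,\|M\|_F$. Since $\operatorname{Tr}(P^{-1}M)=0$, we also have
$$\operatorname{Tr}M\le\|M\|_F\min_c\|I-cP^{-1}\|_F=\|M\|_F\sqrt{p(1-\omega^2)}.$$
Thus $4\tau\le(1+\tau)^2(1-\omega^2)$, which is the asserted bound.

**Two-level covariances.** Let $\Sigma$ be scalar on blocks of sizes $k$ and $d=p-k$, and let $S$ multiply the first block by $a>1$. Then $P$, $G$ and $M$ are block-scalar, and we index their values by $1,2$. Put
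$$f(a)=\mathbb E\operatorname{Tr}Q_{11},\qquad g(a)=\mathbb E\|Q_{12}\|_F^2=f(a)-\mathbb E\operatorname{Tr}Q_{11}^2.$$
Let $x=f(1)-f(a)>0$ and $\phi=(g(1)-g(a))/x$. The block traces of $B_S$ are $P_1f-(P_1-P_2)g$ and $P_2(p-n-f)+(P_1-P_2)g$. Therefore
$$\begin{aligned}kG_1&=x\,[P_1-(P_1-P_2)\phi],& kM_1&=xP_1,\\ dG_2&=x\,[(P_1-P_2)\phi-P_2],& dM_2&=-xP_2.\end{aligned} \tag{6}$$

**Sharpness.** Fix $\tau\in(0,1)$. Take $p=n+2$, $d=1$, $n_0=1$, $\Sigma=\operatorname{diag}(\gamma nI_k,1)$ and $a=n$. Let $n\to\infty$ with $\gamma$ fixed.

We have $H_{pp}=\xi/(a\gamma n+\xi)$, where $\xi$ is a ratio $\chi_n^2/\chi_2^2$ of independent chi-square variables. So $H_{pp}\to0$ under $S$, while under $\Sigma$ it converges in law to $h=(1+\gamma\chi^2_2)^{-1}$. Hence
$$\phi\to\phi_\gamma=\frac{\mathbb E[h(1-h)]}{\mathbb Eh}>0,$$
and $\phi_\gamma\to0$ as $\gamma\to0$. Moreover, $P_1\ge\gamma n(1-1/k)^2$ and $P_2\le1+\gamma n\,\mathbb E(I-Q_0)_{pp}\le2$.

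Normalize $xP_1=1$ and take $\mu=1/(k\sqrt\tau)$. After multiplication by $k$, the first block of (5) tends to $(1-\tau)(1-\phi_\gamma)+2\tau\ge2\sqrt\tau$. This holds strictly for small $\gamma$. In the second block, the left side tends to $(1-\tau)\phi_\gamma>0$, and the right side is $O(1/n)$. So (5) holds for large $n$. A large multiple of $S$ also satisfies the variance condition. ∎

### B.2 Proof of Theorem 2

Normalize $\|P\|=1$. Since $Q$ is invariant under scaling of $S$, take $S=q^{-1}-I$ and work in its eigenbasis. The matrix $P$ need not be diagonal. In Steps 1–4, assume $W(q)\ge n/L$, and write $\approx$ for equality up to $O(n^{-1/2})$ in trace norm.

Expectations of bounded functions of $X$ are smooth in $S$. For symmetric $A$, let $\mathcal D_A$ be their derivative in the direction
$$(I+S)A(I+S)=(SA+AS)+A+SAS .$$
This direction moves $(I+S)^{-1}$ by $-A$.

**Step 1: three perturbations.** Let $A=vv^\top$ with $\|v\|=1$. We realize the three summands separately.

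- The direction $SA+AS$ is realized by $Xe^{tA}$, and Lemma 1(i) applies.
- For an independent $g\sim N(0,I_n)$, the design $X+tgv^\top$ has covariance $S+t^2A$. Lemma 1(ii) applies, with $b\mid X\sim N(0,\Theta)$.
- The direction $SAS$ moves $S^{-1}$ by $-A$. It contributes the negative of the preceding derivative, computed for the design $Y$ of Lemma 2, whose null-space projection is $H$. The result is linear in $(Y^\top Y)^\dagger$, which we replace by its conditional mean $\Psi$.

The cubic remainders are integrable by (3). For the second perturbation,
$$\mathbb E_g[UPU]=\operatorname{Tr}(P\Theta)v_Qv_Q^\top+\|v_Q\|_P^2\Theta+v_Qv_Q^\top P\Theta+\Theta Pv_Qv_Q^\top .$$
The last two terms, and $\mathbb E_g[(v^\top b)U]$, have bounded rank and norm $O(\|\Theta\|)$. Lemma 3 gives $\|\Theta\|+\|\Psi\|=O_*(1/n)$, so we may drop these terms and their duals. We obtain $\mathcal D_A\bar Q_S\approx\mathbb EV$ and
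$$\mathcal D_AB_S\approx\mathbb E\big[VPQ+QPV+\operatorname{Tr}(P\Theta)v_Qv_Q^\top-\operatorname{Tr}(P\Psi)v_Hv_H^\top+\|v_Q\|_P^2\Theta-\|v_H\|_P^2\Psi\big], \tag{7}$$
where
$$V=\|v_Q\|^2\Theta+\|v_H\|^2\Psi-\operatorname{Tr}(\Theta)v_Qv_Q^\top-\operatorname{Tr}(\Psi)v_Hv_H^\top-v_Qv_H^\top-v_Hv_Q^\top .$$

**Step 2: the scalar coefficients concentrate.** Delete a row $x$, and mark the resulting matrices by a subscript minus. Then $Q_-=Q+uu^\top$ with $u=Q_-x/\|Q_-x\|$. Put $\rho=\|Q_-x\|^2/n$. The corresponding column of $X^\dagger$ is $u/\sqrt{n\rho}$, so $1/\rho\le n\|\Theta\|=O_*(1)$.

By Lemma 3(iii), $a^\top u=O_*(n^{-1/2})$ for any $a$ with $\|a\|\le1$ that depends only on the other rows. Deleting the row therefore changes $\|v_Q\|^2$, $\|v_Q\|_P^2$ and their $H$-versions by $O_*(1/n)$.

Let $\Psi_-=Q_-SQ_-/(n-1)$. Then
$$\Theta_-=(I-uu^\top)\Theta(I-uu^\top),\qquad \Psi=(I-uu^\top)\Psi_-(I-uu^\top).$$
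So $\Theta$ and $\Psi$ change by $O_*(1/n)$ in trace norm.

By the Efron–Stein inequality, every scalar coefficient in $V$ and (7) has variance $O(1/n)$. The matrices they multiply have trace norm $O_*(1)$. We may thus replace the coefficients by their means.

**Step 3: the means.** Let $t=\mathbb E\operatorname{Tr}\Theta\le C$. Let $K_j$ be $K$ with column $j$ deleted, and put $\xi_j=z_j^\top K_jz_j$. Then
$$H_{jj}=\frac{s_j\xi_j}{1+s_j\xi_j},\qquad 0\le\operatorname{Tr}K_j-\operatorname{Tr}\Theta\le\|K_j\|.$$
Hence $\mathbb E\xi_j\le t+C/n$ and $\mathbb E|\xi_j-t|\lesssim n^{-1/2}$.

Since $\sum_jH_{jj}=n=\sum_jh_j$, Jensen's inequality gives $t\ge1-C/n$. Consequently,
$$\Big|\mathbb EH_{jj}-\frac{s_jt}{1+s_jt}\Big|\lesssim \frac{h_j}{\sqrt n}.$$
Summing over $j$ yields $|t-1|\,W/\max(t,1)\lesssim\sqrt n$. As $\bar Q_S$ is diagonal, we conclude that
$$t=1+O(n^{-1/2}),\qquad \|\bar Q_S-q\|=O(n^{-1/2}). \tag{8}$$

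Given the other rows, $\rho$ and $\rho\,u^\top Pu$ are Gaussian quadratic forms. Their conditional variances are at most $2\|Q_-SQ_-\|_F^2/n^2=O_*(1/n)$. By Step 2, they are within $O(n^{-1/2})$ in $L^2$ of $\mathbb E\operatorname{Tr}\Psi$ and $\bar m:=\mathbb E\operatorname{Tr}(P\Psi)$, respectively.

Exchangeability gives $t=\mathbb E[1/\rho]$, so $t\,\mathbb E\operatorname{Tr}\Psi=1+O(n^{-1/2})$. Thus $\mathbb E\operatorname{Tr}\Psi=1+O(n^{-1/2})$, and both $\rho-1$ and $u^\top Pu-\bar m$ are $O(n^{-1/2})$ in $L^2$.

The conditional mean of $\rho uu^\top$ is $Q_-SQ_-/n$. Using exchangeability again,
$$\mathbb E\Theta=\mathbb E[uu^\top/\rho]\approx\mathbb E[\rho uu^\top]\approx\mathbb E\Psi,$$
$$\mathbb E[\Theta PQ]\approx\mathbb E[\rho uu^\top P(Q_--uu^\top)]\approx\mathbb E[\Psi PQ]-\bar m\,\mathbb E\Psi . \tag{9}$$

**Step 4: identifying the derivative.** Since $v_Q+v_H=v$, we now have $\mathbb EV\approx-A+\mathbb E\Psi$. By spectral decomposition, every symmetric $A$ satisfies
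$$\|\mathcal D_A\bar Q_S+A-\operatorname{Tr}(A)\,\mathbb E\Psi\|_1\lesssim\|A\|_1/\sqrt n .$$
The choice $A=w$ corresponds to the direction $S$, along which $\bar Q_S$ is constant. Hence $\mathbb E\Psi\approx w/W$ and $\bar m=m+O(n^{-1/2})$.

Substitute this, (8), (9) and $v_Qv_Q^\top-v_Hv_H^\top=QA+AQ-A$ into (7). The result is
$$\begin{aligned}\mathcal D_AB_S\approx{}&-APq-qPA+m(qA+Aq-A)\\&+\frac wW\operatorname{Tr}\big(A(qP+Pq-P-2mq)\big)+\operatorname{Tr}(A)\,\mathbb E[\Psi PQ+QP\Psi].\end{aligned}$$
By linearity, this holds for all symmetric $A$, with error $O(\|A\|_1/\sqrt n)$. For traceless $A$, the right side is exactly the derivative of $F$ in the direction $-A$.

Therefore $\mathcal E(q):=B_S-F(q)$ is $C(L)n^{-1/2}$-Lipschitz in trace norm on $\{W\ge n/L\}$. This set is convex, because $W$ is concave.

**Step 5: degenerate sources.** Now let $q$ be arbitrary. Let $\Pi$ project onto the coordinates $J=\{j:s_j>1\}$. Then
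$$\|I-q-\Pi\|_1\le2W,\qquad \big||J|-n\big|\le2W,\qquad \sum_{j\notin J}s_j\le4W.$$
Append $r=\lceil2W+\sqrt{nW}\rceil+1$ independent standard Gaussian columns to $X$. The old diagonal entries of $H$ all decrease, by at most $r$ in total. The new Gram matrix dominates a standard Wishart matrix with $|J|+r$ degrees of freedom, independent of $X_{J^c}$. Since $W\le n$,
$$\mathbb E\sum_{j\notin J}H_{jj}\le r+\frac{4Wn}{|J|+r-n-1}\lesssim\sqrt{nW}+1 .$$
Now $\|H-\Pi\|_F^2=|J|-n+2\sum_{j\notin J}H_{jj}$, and $H-\Pi$ has rank at most $4n$. With a universal constant, it follows that
$$\mathbb E\|Q-q\|_1\lesssim n^{3/4}W^{1/4}+\sqrt n. \tag{10}$$
The same bound holds for $\|\mathcal E(q)\|_1\le2\mathbb E\|Q-q\|_1+W$.

**Step 6: conclusion.** Fix $0<\gamma\le1/(2L)$. If $W(q_S)\ge\gamma n$, apply Step 4 with $1/\gamma$ in place of $L$.

Otherwise, apply Step 4 along the segment from $q_\Sigma$ to $q_S$, up to the first point where $W=\gamma n$. Use Step 5 at that point and at $q_S$. Since $W$ is $1$-Lipschitz in trace norm, $\|q_S-q_\Sigma\|_1\ge n/(2L)$ in this case.

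In both cases,
$$\|\mathcal E(q_S)-\mathcal E(q_\Sigma)\|_1\le\big(C(\gamma)n^{-1/2}+CL\gamma^{1/4}\big)\|q_S-q_\Sigma\|_1 .$$
Choose $\gamma$ small, and then $n$ large. ∎

### B.3 Proof of Theorem 3

Let $q=q_\Sigma$ and $q'=q_S$, with primes marking quantities at $q'$. Suppose $D=q'-q\ne0$. Write $D=D_+-D_-$ for its positive and negative parts, each of which has trace $\|D\|_1/2$. Put
$$\bar q=\frac{q+q'}2,\qquad \tilde P=P-mI,\qquad \Xi=\tilde P\bar q+\bar q\tilde P-\tilde P .$$
We have $w'-w=D-D\bar q-\bar qD$. Since $\operatorname{Tr}(\tilde Pw)=0$,
$$(m'-m)W'=\operatorname{Tr}\tilde P(w'-w)=-\operatorname{Tr}(D\Xi).$$
Hence
$$F(q')-F(q)=mD+D\tilde P\bar q+\bar q\tilde PD-\operatorname{Tr}(D\Xi)\,w'/W' .$$
Let $\Pi_+$ project onto the range of $D_+$, and let $\nu=\operatorname{Tr}(\Pi_+w')/W'\in[0,1]$. Then
$$\operatorname{Tr}\Pi_+\big(F(q')-F(q)\big)=\operatorname{Tr}(D_+P)+(1-\nu)\operatorname{Tr}(D_+\Xi)+\nu\operatorname{Tr}(D_-\Xi). \tag{11}$$

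Normalize $I\preceq P\preceq(2-\eta)I$. Then $m\in[1,2-\eta]$ and $\|\bar q-I/2\|\le1/2$, so $\|\Xi\|\le\|\tilde P\|\le1-\eta$. Thus (11) is at least $\eta\|D\|_1/2$.

Theorem 2, with accuracy $\eta/5$, now gives $\operatorname{Tr}\Pi_+(B_S-B_\Sigma)>0$. So $B_S\not\preceq B_\Sigma$. ∎

### B.4 Proof of Theorem 4

Scale so that $\kappa=1$, and raise the eigenvalues one at a time. In (A), $P_i\ge C\vartheta\ge CP_iq_i$ gives $\lambda_i\ge C-1>4L$. So in both parts, $S$ stays regular and $P\preceq\vartheta(I+S)$. Put
$$m_i=\frac1n\sum_{l\ne i}P_lw_l\lesssim\vartheta.$$

Write $\partial_i=\partial/\partial\log s_i$, and let $B_j$ be the entries of the diagonal matrix $B_S$. For $j\ne i$, Lemma 1(i) gives
$$\partial_iB_j=\mathbb E[2Q_{ij}(QPQ)_{ij}-P_iQ_{ij}^2],\qquad \partial_iB_i=\mathbb E[(2Q_{ii}-1)(QPQ)_{ii}-P_iQ_{ii}^2]. \tag{12}$$

**Entries of $Q$.** Delete columns $i,j$ to obtain $X_-$ and $K_-$. Let $\xi=(z_a^\top K_-z_b)_{a,b\in\{i,j\}}$. By Lemma 3(i)–(ii) and (3),
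$$\|\xi\|+\|\xi^{-1}\|=O_*(1),\qquad \xi_{ij}=O_*(n^{-1/2}),\qquad \mathbb E\xi_{ij}^2=\mathbb E\operatorname{Tr}K_-^2\gtrsim1/n.$$
The $\{i,j\}$ block of $Q$ is $\hat Q=(I+(\sqrt{s_as_b}\,\xi_{ab}))^{-1}$. Therefore $Q_{aa}=q_a\zeta_a$ and $Q_{ij}=-\sqrt{w_iw_j}\,\xi_{ij}\zeta$, where these positive factors and their reciprocals are $O_*(1)$.

For any such factor, $(\mathbb E\xi_{ij}^2)^2\le\mathbb E[\xi_{ij}^2\zeta]\,\mathbb E[\xi_{ij}^2/\zeta]$. This supplies the lower bounds in
$$\mathbb EQ_{ij}^2\asymp\frac{w_iw_j}n,\qquad \mathbb E[Q_{aa}Q_{ij}^2]\asymp q_a\frac{w_iw_j}n,\qquad a\in\{i,j\}. \tag{13}$$

Similarly, $b_l:=Kx_l=K_lx_l/(1+x_l^\top K_lx_l)$ satisfies $\|b_l\|^2=\zeta w_l/n$ with such a factor $\zeta$. The same holds for $K_-x_l$ when $l\ne i,j$.

**Entries of $QPQ$.** Let $N=K_-X_-P_-X_-^\top K_-$, where $P_-$ omits coordinates $i,j$. Put $\Gamma_{ab}=x_a^\top Nx_b$. The Woodbury identity gives
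$$(QPQ)_{ij}=Q_{ij}(P_iQ_{ii}+P_jQ_{jj})+(\hat Q\Gamma\hat Q)_{ij}.$$
Lemma 3 gives $\|N\|=O_*(\vartheta/n)$, and $\operatorname{Tr}N=\sum_{l\ne i,j}P_l\|K_-x_l\|^2=O_*(m_i)$. Hence
$$\Gamma_{aa}=O_*(s_am_i),\qquad \Gamma_{ij}=O_*\big(\sqrt{s_is_j\vartheta m_i/n}\big).$$
Using $Q_{ij}^2\le Q_{ii}Q_{jj}$, we get $(\hat Q\Gamma\hat Q)_{ij}=O_*(\sqrt{\vartheta m_iw_iw_j/n})$. Thus
$$\partial_iB_j=\mathbb E\big[Q_{ij}^2(2P_iQ_{ii}+2P_jQ_{jj}-P_i)\big]+O\Big(\sqrt{\vartheta m_i}\,\frac{w_iw_j}n\Big). \tag{14}$$

**Part (A).** By (13) and $P_aq_a\le\vartheta$, expression (14) is negative once $P_i\ge C\vartheta$.

For the diagonal derivative, expand $(QPQ)_{ii}=\sum_lP_lQ_{il}^2$ and use the preceding moment bounds term by term. Then (12) gives $\partial_i\log B_i\le-1+C'/s_i$, with $C'=C'(L)$. This is negative for large $C$. Integration shows that $B_i$ is multiplied by at most $e^{C'/\lambda_i}/a_i\le2/a_i$.

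It remains to treat $\mathcal V_S=\sum_lP_l\mathbb E\|b_l\|^2$. We have $\partial_ib_l=Q_{il}b_i$ for $l\ne i$, and $\partial_ib_i=(Q_{ii}-\frac12)b_i$. So
$$\partial_i\mathcal V_S=\mathbb E\Big[P_i(2Q_{ii}-1)\|b_i\|^2+2\sum_{l\ne i}P_lQ_{il}\,b_l^\top b_i\Big].$$
By Cauchy–Schwarz, the sum has absolute value at most
$$\Big(\sum_{l\ne i}P_lQ_{il}^2\Big)^{1/2}\|P^{1/2}X^\dagger b_i\|=O_*(\vartheta w_i/n).$$
Also $P_iQ_{ii}\|b_i\|^2=O_*(\vartheta w_i/n)$, while $\mathbb E\|b_i\|^2\asymp w_i/n$. Hence $\partial_i\mathcal V_S<0$.

**Part (B).** Here $m_i$ is constant along the path. Fix a small $\gamma=\gamma(L)>0$, and then take $C$ large.

If $m_i\le\gamma\vartheta$, choose $j$ with $P_jq_j=\vartheta$. Then $j\ne i$, and (13)–(14) give $\partial_iB_j>0$ along the whole path.

If $m_i>\gamma\vartheta$, then $\operatorname{Tr}B_S=\operatorname{Tr}(P\bar Q_S)$ and (13) give
$$\partial_i\operatorname{Tr}B_S=\sum_{j\ne i}(P_j-P_i)\mathbb EQ_{ij}^2\ge w_i(m_i/C'-C'P_i)>0 .$$
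In either case, $B_S\not\preceq B_\Sigma$.

**Size of $P_j$.** Scale so that $\kappa_0=1$, and apply the bounds on entries of $Q$ to $Q_0$. Then
$$P_j=\sum_l\lambda_l\,\mathbb E(Q_0)_{jl}^2\asymp w_j\Big(1+\frac1{n_0}\sum_{l\ne j}h_l^2\Big)\asymp w_j .\qquad∎$$

### B.5 Proof of Corollary 1

Use the two-level notation of B.1. Write $X=[\sqrt aZ_1,\sqrt\varepsilon Z_2]$, $T=\varepsilon Z_2Z_2^\top$ and $t=d\varepsilon/n\to0$. Then
$$Q_{11}=(I+aZ_1^\top T^{-1}Z_1)^{-1},\qquad \operatorname{Tr}\Theta_{11}=a\|T^{-1}Z_1Q_{11}\|_F^2.$$
The matrices $Z_1^\top Z_1/n$ and $Z_2Z_2^\top/d$, and their inverses, tend to the identity in operator norm in every $L^\ell$. This follows from Gaussian concentration and (3). Hence $(a/t)Q_{11}\to I$ in the same sense, uniformly in $a\ge1$. Therefore
$$f(a)\sim g(a)\sim\frac{kt}a,\qquad \mathbb E\operatorname{Tr}Q_{11}^2\sim\frac{kt^2}{a^2},\qquad \mathbb E\operatorname{Tr}\Theta_{11}\sim\frac k{an}. \tag{15}$$

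Apply this to the target, with $t_0=d\varepsilon/n_0$. We obtain
$$P_1\sim t_0^2+\varepsilon t_0\sim t_0^2,\qquad P_2\sim\varepsilon+kt_0/d\sim\varepsilon.$$
So $P_1/P_2\to\chi$. Assumption 1 holds because $W(q_\Sigma)\ge n-k-n^2/d$.

**Part (A).** For $1/2<\chi<2$, apply Theorem 3. For $\chi\le1/2$, normalize $P=I-c\Pi$, where $\Pi$ projects onto the spikes and $c\to1-\chi$. Suppose $G\succeq0$.

By (4), $\|G\|_1=\operatorname{Tr}G\le k$. Since $B_S=\bar Q_S-c\,\mathbb E[Q\Pi Q]$, we get $\|\Delta\|_1\le3k$. Thus
$$W(\bar Q_S)\ge W(\bar Q_\Sigma)-3k\ge n-4k-n^2/d.$$
Now (10) forces $W(q_S)\gtrsim n$, so (8) applies to $S$. Moreover,
$$(1-c)\,\Pi\bar Q_S\Pi\preceq\Pi B_S\Pi\preceq\Pi B_\Sigma\Pi\preceq\Pi\bar Q_\Sigma\Pi,$$
and the last matrix tends to zero in operator norm.

In the notation of B.3, it follows that $\|\Pi\bar q\|\to0$. Also $m\to1$, so $\Xi=c\Pi+o(1)$ in operator norm. Hence (11) is at least $(\chi-o(1))\|D\|_1/2$. Theorem 2 then forces $D=0$.

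**Part (B).** By (15), $\phi\to1$ uniformly in $a\ge2$. Also $\phi\le1$, because $\operatorname{Tr}Q_{11}^2$ decreases in $a$. So (6) gives $G_1,G_2>0$ when $\chi>2$. Furthermore,
$$\mathcal V_S=P_2\,\mathbb E\operatorname{Tr}K+(P_1-P_2)\,\mathbb E\operatorname{Tr}\Theta_{11}\le\mathcal V_\Sigma, \tag{16}$$
by (15) and because $K$ decreases in $a$.

For finite $\chi$, normalize $xP_2=1$ and put $\tau=ck/p$ and $\mu=\mu'/k$. After multiplication by $k$ and $d$, the two blocks of (5) tend to
$$1\ge\chi^2/\mu',\qquad \chi-2\ge c\mu'.$$
Both hold strictly for some $\mu'$ when $c<(\chi-2)/\chi^2$.

**Part (C).** The hypotheses give $P_1k/n\gg n/d$, and hence $\chi=\infty$. Take $a=d\varepsilon/k\to\infty$. Since $\mathbb E\operatorname{Tr}K\le\mathbb E\operatorname{Tr}T^{-1}\sim n/(d\varepsilon)$, (15) and (16) yield
$$\mathcal V_S\lesssim \frac nd+\frac{P_1k}{an}\ll\frac{P_1k}n\lesssim\mathcal V_\Sigma .$$
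The bias along a unit spike direction is $(P_2f(a)+(P_1-P_2)\mathbb E\operatorname{Tr}Q_{11}^2)/k$. By (15), this is an $O(1/a)$ fraction of its value at $a=1$.

Finally, $\operatorname{Tr}S\le2\operatorname{Tr}\Sigma$. Rescaling $S$ to have trace $\operatorname{Tr}\Sigma$ preserves the bias and at most doubles $\mathcal V_S$. ∎
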